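# A balanced pair-wise estimator bounds the mutual information of Gaussian mixture data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification tasks with mixture data are often scored by the mutual information between the data and the class label. Ding and Ashok proposed three closed-form estimators of this quantity, built from pair-wise divergences, with no guarantee on the sign of the error. We ask whether an estimator of this form can be a bound. For Gaussian components with a common covariance, none of the three is an upper or a lower bound. However, the KL estimator becomes an upper bound, in every dimension and for every labeling, once its inner weights are balanced by Sinkhorn scaling. No smaller multiple of the KL divergence has this property. At high noise the new bound is asymptotic to twice the true information, whereas their upper bounds are too large by an unbounded factor whenever the class means agree. The proof constructs an auxiliary observation from which the data can be simulated. It also bounds the classification error and divergences between mixtures, and it extends to Poisson data.

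## I. Introduction

### A. Motivation

We consider the inference of a class label $C$ from data $\mathbf x$ that follow a known mixture distribution. An upper bound on the mutual information $\mathrm I(\mathbf x;C)$ certifies that no classifier can exceed a certain performance. In system evaluation such a bound should be cheap to compute, and it should be small when the classes are hard to separate.

Ding and Ashok [1] gave bounds and estimators that use only divergences between pairs of components. Their variational upper bound matches components across classes, so it cannot detect that two interleaved classes blur into nearly the same density. Their estimators can detect this, and follow the true value well in their simulations, but they certify nothing. This paper determines when such an estimator is a certificate.

### B. Problem Statement and Contributions

An index $J\in\{1,\dots,N\}$ is drawn with probabilities $w_i>0$. Given $J=i$, the data have density $\mathrm{pr}_i=\mathcal N(\mu_i,\sigma^2I)$ on $\mathbb R^d$. Any common covariance reduces to this case by whitening. Component $i$ has label $C_i$, and $C=C_J$. We write $\{c\}$ for the set of components in class $c$, $P_c$ for their total weight, and $\mathrm{pr}=\sum_iw_i\mathrm{pr}_i$.

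The three estimators of [1] have the form

$$
\mathrm H(C)-\sum_i w_i\ln\frac{\sum_j w_j e^{-D_{ij}}}{\sum_{k\in\{C_i\}}w_k e^{-D_{ik}}},\tag{1}
$$

where $D_{ij}$ is the KL divergence, the Chernoff divergence $\mathrm C_\alpha$, or their harmonic mean.

We show that the KL version is an upper bound after the weights inside the logarithm are rescaled. Without rescaling, it is an upper bound up to an explicit correction. We compute the high-noise limit of the new bound, give a companion lower bound, and show by examples that the rescaling, the size of the exponent and the common covariance are all needed.

### C. Related works

Hershey and Olsen [2] introduced a ratio of the form (1) to approximate the KL divergence between Gaussian mixtures, along with a separate variational upper bound. Kolchinsky and Tracey [3] proved that pair-wise KL and Chernoff divergences bound the entropy of a mixture from above and below. Their result covers the case of one component per class. With larger classes, (1) is a difference of such bounds, and the direction of the inequality is lost. Durrieu et al. [4], Nielsen and Sun [5] and Lee [6] give other bounds on mixture divergences and entropies.

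At high noise, divergences between Gaussian mixtures are governed by the first moment at which the mixing distributions differ [7], [8]. Moment-comparison bounds [9] have this order, but they carry a factor exponential in the variance of the centers. Lee and Ma [10] recently obtained dimension-free comparisons between divergences of such mixtures, with constants that depend on the radius of the centers. Our upper bound has no such constants.

The rescaling is that of Sinkhorn [11], in the symmetric form used in entropic optimal transport [12]. Our auxiliary observation is twice the midpoint of a Schrödinger bridge, and the conditional independence we use is the known Markov property of that bridge [13]. Feng [14] uses a noisy observation to bound the entropic self-transport cost from above. The step that appears to be new is to combine the Markov property with a reflection, which shows that the midpoint is more informative than the Gaussian data in the sense of Blackwell [15].

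## II. Main Results

### A. Pair-wise distances and balanced weights

Let

$$
K_{ij}=e^{-\mathrm{KL}(\mathrm{pr}_i\|\mathrm{pr}_j)}=e^{-|\mu_i-\mu_j|^2/2\sigma^2}.
$$

For a positive vector $v$, put $s=Kv$ and

$$
\hat{\mathrm I}(v)=\mathrm H(C)-\sum_iw_i\ln\frac{\sum_jv_jK_{ij}}{\sum_{k\in\{C_i\}}v_kK_{ik}},\qquad
\Delta(v)=\sum_iw_i\ln\frac{w_i\,v^TKv}{v_is_i}.
$$

Then $\hat{\mathrm I}(w)$ is the estimator $\hat{\mathrm I}_{\rm KL}$ of [1]. The quantity $\Delta(v)$ is a KL divergence between two probability vectors.

We call $v$ *balanced* if

$$
v_is_i=w_i\quad\text{for all }i.\tag{2}
$$

Exactly one balanced vector exists. Indeed, with $v_i=e^{y_i}$, equation (2) is the stationarity condition of $\frac12\sum_{ij}K_{ij}e^{y_i+y_j}-\sum_iw_iy_i$, which is strictly convex and coercive.

For balanced $v$ we have $v^TKv=1$ and $\Delta(v)=0$, and $\pi_{ij}=v_iK_{ij}v_j$ is a symmetric coupling of $w$ with itself. We write $\mathrm I_{\rm bal}=\hat{\mathrm I}(v)$ in this case. The balanced vector does not depend on the labels. It is usually computed by the iteration $v_i\leftarrow\sqrt{v_iw_i/s_i}$, at cost $O(N^2)$ per step [12].

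For $t>0$, let $\mathrm I_{\rm bal}(t)$ be the same quantity built from the kernel $K_{ij}^t$. Equivalently, it is $\mathrm I_{\rm bal}$ at noise level $\sigma/\sqrt t$. For $0<\alpha<1$ we have $\mathrm C_\alpha=\beta\,\mathrm{KL}$ with $\beta=\alpha(1-\alpha)\le1/4$. The other two estimators of [1] therefore use the exponents $t=\beta$ and $t=2\beta/(1+\beta)\le2/5$.

We compare with the two upper bounds of [1]. The first is

$$
\mathrm I_{\rm ub\_2H}=\mathrm H(C)-\sum_iw_i\ln\frac{\sum_jw_jK_{ij}}{\sum_{k\in\{C_i\}}w_kK_{ik}^\beta}.
$$

The second uses batches $b$, each holding one component $i(b,c)$ of every class with mass $\phi_{bc}\ge0$. The masses assigned to component $i$ sum to $w_i$, and

$$
\mathrm I_{\rm ub\_KL}=\min_\phi\Big[\mathrm H(C)-\sum_{b,c}\phi_{bc}\ln\frac{\sum_{c'}\phi_{bc'}K_{i(b,c),i(b,c')}}{\phi_{bc}}\Big].
$$

### B. Bounds on the mutual information

**Theorem 1.** *For every positive vector $v$,*

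$$
\mathrm I(\mathbf x;C)\le\hat{\mathrm I}(v)+\Delta(v).\tag{3}
$$

*In particular, $\mathrm I(\mathbf x;C)\le\mathrm I_{\rm bal}$. With $\kappa=Kw$, also*

$$
\mathrm I(\mathbf x;C)\le\hat{\mathrm I}_{\rm KL}+\ln\sum_iw_i\kappa_i-\sum_iw_i\ln\kappa_i.\tag{4}
$$

By (3), the balancing iteration can be stopped at any step and still give a valid bound. By (4), the original estimator is an upper bound whenever the $\kappa_i$ are equal. This holds for every labeling of an equally weighted constellation whose symmetry group is transitive.

The balanced coupling controls other performance measures as well.

**Theorem 2.** *Let $v$ be balanced.*

*(a) For all real numbers $g_1,\dots,g_N$,*

$$
\mathrm E\,\mathrm{Var}(g_J\mid\mathbf x)\ge\tfrac12\sum_{ij}\pi_{ij}(g_i-g_j)^2.
$$

*(b) Let $R=\sum_{C_i\ne C_j}\pi_{ij}$. The minimum classification error satisfies $\mathrm P_e\ge1-\sqrt{1-R}$. For two classes, $\mathrm P_e\ge\frac12(1-\sqrt{1-2R})$.*

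*(c) Let $f=\sum_i\omega_i\mathrm{pr}_i$ be another mixture with the same covariance. Append any components that occur only in $f$ with $w_i=v_i=0$, and put $\ell_i=\sum_j\omega_jK_{ij}/(s_is_j)$. Then*

$$
\mathrm{KL}(f\|\mathrm{pr})\le\sum_i\omega_i\ln\ell_i,\qquad\chi^2(f\|\mathrm{pr})\le\sum_i\omega_i\ell_i-1.
$$

To describe the high-noise limit, suppose that $C$ and $\mu_J$ are not independent, and define the tensors

$$
T_{c,n}=\mathrm E[\mu_J^{\otimes n}\mid C=c]-\mathrm E[\mu_J^{\otimes n}].
$$

A finitely supported distribution is determined by its moments, so some $T_{c,n}$ is nonzero. Let $m\ge1$ be the least such order. Put $\gamma=\sum_cP_c\|T_{c,m}\|^2/m!$, where the norm is the Frobenius norm.

**Theorem 3.** *Fix the centers, weights, labels and $t>0$. As $\sigma\to\infty$,*

$$
\mathrm I(\mathbf x;C)\sim\frac{\gamma}{2\sigma^{2m}},\qquad\mathrm I_{\rm bal}(t)\sim\frac{\gamma\,t^m}{\sigma^{2m}}.\tag{5}
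$$

*Both $\mathrm I_{\rm ub\_KL}$ and $\mathrm I_{\rm ub\_2H}$ are eventually at least a positive constant times $\sigma^{-2}$.*

Thus $\mathrm I_{\rm bal}/\mathrm I(\mathbf x;C)\to2$ for every such mixture. The earlier bounds lose a factor of order at least $\sigma^{2m-2}$. The first relation in (5) is of a known type [7], [8], and we prove it for completeness.

**Theorem 4.** *(a) The inequality $\mathrm I(\mathbf x;C)\le\mathrm I_{\rm bal}(t)$ holds for all mixtures if and only if $t\ge1$.*

*(b) For $0<t\le1$,*

$$
\mathrm I(\mathbf x;C)\ge\mathrm I_{\rm bal}(t)-t\ln N.\tag{6}
$$

*The factor $\ln N$ cannot be replaced by $o(\ln N)$, and the correction cannot be dropped for any fixed $t$.*

*(c) None of the three estimators (1) is an upper bound for all mixtures, and none is a lower bound for all mixtures.*

The rest of this section proves Theorems 1 and 2 and inequality (6), with $\sigma=1$ by scaling. Theorem 3 is proved in Appendix A. The remaining parts of Theorem 4 are proved in Section III.

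### C. An auxiliary observation

Let $\varphi$ be the standard normal density on $\mathbb R^d$, and put $\rho_i(u)=\varphi(u-2\mu_i)^{1/2}$. The parallelogram law gives

$$
\rho_i(u)\rho_j(u)=K_{ij}\,\varphi(u-\mu_i-\mu_j).\tag{7}
$$

Hence $\int\rho_i\rho_j=K_{ij}$. For a nonzero vector $v\ge0$, let $V=\sum_jv_j\rho_j$. Then $\int\rho_iV=s_i$ and $\int V^2=v^TKv$.

Given $J=i$, draw a second index $J'=j$ with probability $v_jK_{ij}/s_i$, independently of $\mathbf x$. Define

$$
\mathbf u=\mathbf x+\mu_{J'}.
$$

**Lemma.** *Given $J=i$, the density of $\mathbf u$ is $r_i=\rho_iV/s_i$. One Markov kernel, which does not depend on $i$, maps each $r_i$ to $\mathrm{pr}_i$. In particular, $J\to\mathbf u\to\mathbf x$ is a Markov chain.*

*Proof.* By (7), the density of $(J',\mathbf u)$ given $J=i$ is

$$
\frac{v_jK_{ij}}{s_i}\,\varphi(u-\mu_i-\mu_j)=\frac{\rho_i(u)V(u)}{s_i}\cdot\frac{v_j\rho_j(u)}{V(u)}.\tag{8}
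$$

The last factor is a probability distribution in $j$ that does not involve $i$. The required kernel draws $J'$ from this distribution and outputs $\mathbf u-\mu_{J'}$, which is $\mathbf x$. ∎

Adding $\mu_{J'}$ to the data therefore loses no information about $J$. An observer who sees only the sum can redraw $J'$ and subtract its center.

### D. Proof of the upper bound

Put $a_i=w_i/s_i$ and define

$$
A_c=\sum_{i\in\{c\}}a_i\rho_i,\qquad V_c=\sum_{i\in\{c\}}v_i\rho_i,\qquad A=\sum_cA_c.
$$

By the Lemma, $(C,\mathbf u)$ has density $A_cV$, and $\mathbf u$ has density $AV$. Data processing gives

$$
\mathrm I(\mathbf x;C)\le\mathrm I(\mathbf u;C)=\mathrm H(C)+\mathrm E\ln\frac{V_C}{V}+\mathrm E\ln\frac{A_C}{V_C}+\mathrm E\ln\frac VA.\tag{9}
$$

Each logarithm grows at most linearly in $u$, so the expectations are finite. We bound them in turn.

For the first, the factor $V$ in $r_i$ cancels the denominator:

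$$
\mathrm E\Big[\frac{V_C}{V}\,\Big|\,J=i\Big]=\frac1{s_i}\int\rho_iV_{C_i}=\frac1{s_i}\sum_{k\in\{C_i\}}v_kK_{ik}.
$$

Jensen's inequality, applied given $J$, yields $\mathrm H(C)+\mathrm E\ln(V_C/V)\le\hat{\mathrm I}(v)$.

For the second, the log-sum inequality gives $A_c\ln(A_c/V_c)\le\sum_{i\in\{c\}}a_i\rho_i\ln(a_i/v_i)$. Multiplying by $V$, integrating and summing over $c$, we obtain

$$
\mathrm E\ln\frac{A_C}{V_C}\le\sum_iw_i\ln\frac{w_i}{v_is_i}.
$$

For the third, Jensen's inequality gives

$$
\mathrm E\ln\frac VA\le\ln\int V^2=\ln v^TKv.
$$

The last two bounds sum to $\Delta(v)$, which proves (3). Taking $v$ balanced, or $v=w$, gives the other statements of Theorem 1. ∎

### E. Proof of the bounds on error and divergence

For balanced $v$, equations (2) and (8) show that $(J,J',\mathbf u)$ has density $v_i\rho_i(u)\,v_j\rho_j(u)$. Thus $(J,J')$ has law $\pi$, and $J$ and $J'$ are independent and identically distributed given $\mathbf u$.

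(a) By the Lemma,

$$
\mathrm E\,\mathrm{Var}(g_J\mid\mathbf x)\ge\mathrm E\,\mathrm{Var}(g_J\mid\mathbf u)=\tfrac12\mathrm E(g_J-g_{J'})^2.
$$

(b) We apply the argument of Cover and Hart [16] to $\mathbf u$. Let $q_c=\Pr(C=c\mid\mathbf u)$ and $p=1-\mathrm E\max_cq_c$. The Lemma gives $\mathrm P_e\ge p$. Moreover,

$$
1-R=\mathrm E\sum_cq_c^2\ge(1-p)^2.
$$

For two classes, $R=2\mathrm E[q_1q_2]\le2p(1-p)$ by concavity, and $p\le1/2$. Solving for $p$ proves both claims.

(c) The kernel of the Lemma maps $\sum_i\omega_ir_i$ to $f$, and it maps $\sum_iw_ir_i=V^2$ to $\mathrm{pr}$. The likelihood ratio of the two inputs is $L=\sum_j\omega_j\rho_j/(s_jV)$, and $\int r_iL=\ell_i$. Data processing and Jensen's inequality give

$$
\mathrm{KL}(f\|\mathrm{pr})\le\sum_i\omega_i\int r_i\ln L\le\sum_i\omega_i\ln\ell_i.
$$

In the same way, $1+\chi^2(f\|\mathrm{pr})\le\sum_i\omega_i\int r_iL=\sum_i\omega_i\ell_i$. ∎

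### F. Proof of the lower bound

Let $v$ be balanced for the kernel $K^t_{ij}$, and write $s_i=\sum_jv_jK_{ij}^t$. Consider the classifier

$$
q(c\mid x)\propto\sum_{k\in\{c\}}v_ke^{-t|x-\mu_k|^2/2}.
$$

As in [17], $\mathrm H(C\mid\mathbf x)\le-\mathrm E\ln q(C\mid\mathbf x)$. For $x=\mu_i+z$,

$$
-\ln q(C_i\mid x)=\ln\sum_jv_jK_{ij}^te^{tz\cdot(\mu_j-\mu_i)}-\ln\sum_{k\in\{C_i\}}v_kK_{ik}^te^{tz\cdot(\mu_k-\mu_i)}.
$$

Average over a standard normal $z$. The second logarithm is convex in $z$, so its mean is at least its value at $z=0$. By the inequalities of Jensen and Hölder, the mean of the first is at most

$$
\ln\sum_jv_jK_{ij}^{t(1-t)}\le(1-t)\ln s_i+t\ln\sum_jv_j.
$$

It follows that

$$
\mathrm I(\mathbf x;C)\ge\mathrm I_{\rm bal}(t)-t\Big(\ln\sum_jv_j-\sum_iw_i\ln s_i\Big).
$$

Since $s_i\ge v_i$ and $v_is_i=w_i$, we have $v_i\le\sqrt{w_i}\le s_i$. The bracket is therefore at most $\ln\sum_j\sqrt{w_j}+\frac12\mathrm H(J)\le\ln N$. This proves (6). ∎

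## III. Examples

All values in this section come from closed forms. We write $e_0,e_1,\dots$ for orthonormal vectors.

### A. Interleaved classes

Take equally weighted centers $\{\pm a\}^d$, labeled by the product of their signs. The uniform vector is balanced up to scale, so balancing does not change (1). Summing the kernel over even and odd Hamming distances gives

$$
\mathrm I_{\rm bal}(t)=\ln\big(1+\tanh^d(ta^2/\sigma^2)\big).\tag{10}
$$

Components of different classes have $K_{ij}\le e^{-2a^2/\sigma^2}$. Jensen's inequality within each batch then gives

$$
\mathrm I_{\rm ub\_KL}\ge\ln2-\ln\big(1+e^{-2a^2/\sigma^2}\big)=\ln\big(1+\tanh(a^2/\sigma^2)\big).
$$

At fixed noise, the new bound thus decays exponentially in $d$, while the variational bound stays above a constant. The bound $\mathrm I_{\rm ub\_2H}$ grows linearly in $d$. For $a=\sigma$ and $d=20$, the new bound is $0.0043$ nats and the variational bound exceeds $0.566$ nats.

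In this example $m=d$, so (5) gives $\mathrm I_{\rm bal}(t)/\mathrm I(\mathbf x;C)\to2t^d$ as $\sigma\to\infty$. For $t<1$ the limit is below one when $d$ is large. Hence no exponent $t<1$ gives an upper bound, with or without balancing. For $t\ge1$, apply Theorem 1 at noise level $\sigma/\sqrt t$, where the information is at least as large. This proves Theorem 4(a).

### B. Balancing is necessary

Let $\sigma=1$. Class 1 is one component at the origin, with weight $1/2$. Class 2 has $n\ge e^{4a^2}$ components at $a(e_0+2e_i)$, $1\le i\le n$, each with weight $1/(2n)$.

Consider (1) with the KL divergence. For a component of class 2, the denominator is at most $e^{-4a^2}$ and the numerator is at least $\frac12e^{-5a^2/2}$. The logarithm for class 1 is nonnegative. Therefore

$$
\hat{\mathrm I}_{\rm KL}\le\tfrac32\ln2-\tfrac34a^2,
$$

which tends to $-\infty$ as $a\to\infty$. Yet $\mathrm I(\mathbf x;C)\to\ln2$, because the coordinate along $e_0$ separates the classes. Together with Section III-A, this shows that none of the estimators (1) is an upper bound.

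### C. The lower bound needs its correction

Let $\sigma=1$ and $B>0$, and put $L^2=\ln(n-1)$ and $\epsilon=B/L$. The two classes have equally weighted centers $(L+\epsilon)e_i/\sqrt t$ and $(L-\epsilon)e_i/\sqrt t$, $1\le i\le n$.

The index $i$ is independent of $C$. Revealing it leaves a binary Gaussian channel of amplitude $\epsilon/\sqrt t$, so

$$
\mathrm I(\mathbf x;C)\le\epsilon^2/2t.
$$

The row sums of $K^t_{ij}$ within and between the classes are

$$
k_{11}=1+e^{-2B-\epsilon^2},\qquad k_{22}=1+e^{2B-\epsilon^2},\qquad k_{12}=e^{-2\epsilon^2}+e^{-\epsilon^2}.
$$

By uniqueness and symmetry, the balanced vector takes one value $\nu_c$ on each class. Equation (2) gives $\nu_1^2k_{11}=\nu_2^2k_{22}$. Hence, as $n\to\infty$,

$$
\mathrm I_{\rm bal}(t)=\ln2-\ln\Big(1+\frac{k_{12}}{\sqrt{k_{11}k_{22}}}\Big)\longrightarrow\ln2-\ln\Big(1+\frac1{\cosh B}\Big).
$$

For fixed $t$ this limit is positive, while the true information tends to zero. Now take $B=1$ and $t=5/\ln N$, where $N=2n$. The limit exceeds $0.19$, and the information is at most $0.1+o(1)$. A correction $t\cdot o(\ln N)$ would vanish here. This completes the proof of Theorem 4(b).

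Without balancing, (1) with exponent $t$ equals

$$
\ln2-\tfrac12\ln(1+k_{12}/k_{11})-\tfrac12\ln(1+k_{12}/k_{22}).
$$

Letting $n\to\infty$ and then $B\to\infty$ gives $\ln2-\frac12\ln3>0$. So none of the estimators (1) is a lower bound, which completes the proof of Theorem 4(c).

### D. The common covariance is necessary

Take $2n$ equally weighted, zero-mean Gaussians in the plane. Component $j$ has covariance $\mathrm{diag}(2,1/2)$ rotated by $\theta_j=\pi j/2n$, and label $(-1)^j$. The pair-wise KL divergence is $\frac9{16}(1-\cos2(\theta_i-\theta_j))$.

The uniform vector is again balanced up to scale. With exponent $t$ and $\eta=9t/16$, the estimator equals $\ln(1+y)$, where

$$
y=\frac{\sum_j(-1)^je^{\eta\cos(\pi j/n)}}{\sum_je^{\eta\cos(\pi j/n)}}.
$$

Powers of the cosine below the $n$th cancel in the numerator, so $|y|\le e^{2\eta}\eta^n/n!$.

Under component $j$, the polar angle $\psi$ of $\mathbf x$ has density proportional to $1/(5-3\cos2(\psi-\theta_j))$. This is a Poisson kernel with parameter $1/3$, so $\mathrm E[(-1)^J\cos2n\psi]=3^{-n}$. The same expectation is zero under the product of the marginals of $\mathbf x$ and $C$. Pinsker's inequality gives $\mathrm I(\mathbf x;C)\ge9^{-n}/2$.

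For large $n$ this exceeds the estimator. Thus no fixed multiple of the KL divergence gives an upper bound for unequal covariances.

## IV. Conclusion

For Gaussian mixtures with a common covariance, balancing turns the pair-wise KL estimator of [1] into an upper bound on the mutual information, and the exponent is the smallest possible. The bound detects cancellation between interleaved classes and is asymptotic to twice the true value at high noise. We do not claim that it improves on the variational bound at every noise level. Both bounds are valid, so the smaller can be used.

## Appendix A: The High-Noise Limit

Put $\delta_{ci}=w_i(\mathbf 1_{i\in\{c\}}/P_c-1)$, so that $T_{c,n}=\sum_i\delta_{ci}\mu_i^{\otimes n}$. These tensors vanish for $n<m$. For smooth $F$ and small $\epsilon$, Taylor's theorem gives

$$
\sum_i\delta_{ci}F(\epsilon\mu_i)=\frac{\epsilon^m}{m!}\langle T_{c,m},\nabla^mF(0)\rangle+O\Big(\epsilon^{m+1}\sup_{|z|\le1}\|\nabla^{m+1}F(z)\|\Big).\tag{11}
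$$

*The true information.* Divide the data by $\sigma$ and put $\epsilon=1/\sigma$. Then $\mathrm{pr}_i(x)/\varphi(x)=F_x(\epsilon\mu_i)$, where $F_x(z)=e^{z\cdot x-|z|^2/2}$. By (11),

$$
\frac{\mathrm{pr}(x\mid c)-\mathrm{pr}(x)}{\epsilon^m\varphi(x)}\longrightarrow h_c(x)=\frac{\langle T_{c,m},\nabla^mF_x(0)\rangle}{m!},
$$

and the left side is bounded in absolute value by a constant times $e^{2|x|}$. Also $\mathrm{pr}/\varphi\to1$, and $\mathrm{pr}/\varphi\ge e^{-|x|-1/2}$ for small $\epsilon$. Differentiating the identity $\int F_x(z)F_x(z')\varphi(x)\,dx=e^{z\cdot z'}$ gives $\int h_c^2\varphi=\|T_{c,m}\|^2/m!$.

Let $\Psi(y)=y\ln y-y+1$. Then

$$
\mathrm I(\mathbf x;C)=\sum_cP_c\int\mathrm{pr}(x)\,\Psi\Big(\frac{\mathrm{pr}(x\mid c)}{\mathrm{pr}(x)}\Big)dx.
$$

We have $0\le\Psi(y)\le(y-1)^2$, and $\Psi(y)\sim(y-1)^2/2$ as $y\to1$. Dominated convergence gives the first relation in (5).

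*The balanced estimator.* Put $\epsilon=\sqrt t/\sigma$ and $z_i=\epsilon\mu_i$. Let $v$ be balanced for the kernel $e^{-|z_i-z_j|^2/2}$, and define

$$
S(z)=\sum_jv_je^{z\cdot z_j-|z_j|^2/2},\qquad G(z,z')=\frac{e^{z\cdot z'}}{S(z)S(z')}.
$$

Then $s_i=e^{-|z_i|^2/2}S(z_i)$, so $\pi_{ij}=w_iw_jG(z_i,z_j)$.

The kernel entries tend to one and $\sum_{ij}\pi_{ij}=1$, so $\sum_jv_j\to1$. Hence $S\to1$ and $G\to e^{z\cdot z'}$, uniformly on the unit balls and with all derivatives.

Let $g_c(z)=\sum_j\delta_{cj}G(z,z_j)$. Apply (11) in the second variable to $G$ and to its $z$-derivatives. This gives

$$
\epsilon^{-m}g_c(z)\longrightarrow\langle T_{c,m},z^{\otimes m}\rangle/m!,\tag{12}
$$

again uniformly and with all derivatives. Since $z_i\to0$ and $m\ge1$, it follows that $g_c(z_i)=o(\epsilon^m)$.

The marginals of $\pi$ give two identities:

$$
1+g_c(z_i)=\frac1{w_iP_c}\sum_{k\in\{c\}}\pi_{ik},\qquad\sum_iw_ig_c(z_i)=0.
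$$

Therefore

$$
\mathrm I_{\rm bal}(t)=\sum_c\sum_{i\in\{c\}}w_i\ln(1+g_c(z_i))=\sum_cP_c\sum_i\delta_{ci}\,g_c(z_i)+o(\epsilon^{2m}).
$$

By (11) and (12), the inner sum on the right is $\epsilon^{2m}(\|T_{c,m}\|^2/m!+o(1))$. This proves the second relation in (5).

*The earlier bounds.* Expanding to first order gives

$$
\mathrm I_{\rm ub\_2H}=\sigma^{-2}\big[\mathrm{tr}\,\mathrm{Cov}(\mu_J)-\beta\,\mathrm E\,\mathrm{tr}\,\mathrm{Cov}(\mu_J\mid C)\big]+O(\sigma^{-4}).
$$

The bracket is at least $\frac34\mathrm{tr}\,\mathrm{Cov}(\mu_J)$, which is positive.

For the variational bound, fix any feasible $\phi$. Let $(M,C)$ have law $\phi$, and put $J=i(M,C)$. Let $\tilde J$ be a conditionally independent copy of $J$ given the batch $M$. The objective equals

$$
\mathrm I(C;M)-\mathrm E\ln\mathrm E[K_{J\tilde J}\mid J,M]\ \ge\ \mathrm I(C;M)+\mathrm E[1-K_{J\tilde J}].
$$

Let $\tau>0$ be the total variation distance between the law of $(C,\mu_J)$ and the product of its marginals. The triangle inequality, data processing and Pinsker's inequality give

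$$
\tau\le\Pr(\mu_J\ne\mu_{\tilde J})+\sqrt{\mathrm I(C;M)/2}.
$$

One of the two terms is at least $\tau/2$. If $r$ is the least distance between distinct centers, then

$$
\mathrm I_{\rm ub\_KL}\ge\min\Big\{\frac{\tau^2}2,\ \frac\tau2\big(1-e^{-r^2/2\sigma^2}\big)\Big\}.
$$

This completes the proof of Theorem 3. ∎

## Appendix B: Poisson Mixtures

Suppose that component $i$ consists of independent Poisson counts with means $\lambda_{il}>0$, $1\le l\le d$. Put $b_l=\min_i\lambda_{il}$, where the minimum includes any components appended in Theorem 2(c). Then Theorems 1 and 2 hold with

$$
K_{ij}=\exp\Big(-\sum_l\frac{(\lambda_{il}-\lambda_{jl})^2}{2b_l}\Big).
$$

To prove this, write $\mathrm{Poi}(u;\lambda)$ for the Poisson mass function and let $\rho_i(u)^2=\prod_l\mathrm{Poi}(u_l;\lambda_{il}^2/b_l)$. Direct multiplication gives the analogue of (7):

$$
\rho_i(u)\rho_j(u)=K_{ij}\prod_l\mathrm{Poi}(u_l;\lambda_{il}\lambda_{jl}/b_l).
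$$

Draw $J'$ as before. Given $(J,J')=(i,j)$, draw $\mathbf u$ from the product on the right. As in (8), the law of $J'$ given $(J,\mathbf u)$ depends only on $\mathbf u$.

Now keep each count in coordinate $l$ independently with probability $b_l/\lambda_{jl}\le1$. The retained counts are independent Poisson variables with means $\lambda_{il}$, so they have law $\mathrm{pr}_i$. This proves the Lemma for Poisson components. Sections II-D and II-E then apply, with sums in place of integrals. ∎
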